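# Prediction with Expert Advice under Shuffle Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of prediction with expert advice when data reaches the learner through a single shuffler. In this model users are anonymized in consecutive batches, so the learner must choose between stale feedback and accumulated noise. With $n$ experts, $T$ rounds, robust $(\varepsilon,\delta)$-privacy and an oblivious adversary, the answer is $\tilde\Theta(\min\{T,\ \sqrt T+(nT/\varepsilon^2)^{1/3}\})$. The best rate available from existing methods is $\tilde O(n^{1/4}\sqrt{T/\varepsilon})$. Our algorithm, RW-Zoom, rarely needs short batches. It matches the non-private regret $\sqrt{T\ln n/2}$, including the constant, up to an additive term of lower order in $T$. It also makes the cost of shuffle privacy additive for adversarial bandits. Finally, we show that obliviousness is necessary: against an adversary who sees the batch boundaries, $n^{1/4}\sqrt{T/\varepsilon}$ is the minimax rate.

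## 1 Introduction

A service that repeatedly chooses among forecasts or recommendations usually learns which choice was best from its users. Prediction with expert advice (Cesa-Bianchi and Lugosi, 2006) models this situation without statistical assumptions. In each of $T$ rounds a learner follows one of $n$ experts, and a new user holds the gains of all the experts for that round. The learner tries to earn nearly as much as the best expert.

When gains are sensitive, the price of protecting them depends on whom the users trust. With a trusted curator, differential privacy (DP) only *adds* a term to the usual $\sqrt T$ regret (Agarwal and Singh, 2017). In the local model, where users trust nobody, known regret bounds are *multiplied* by
$$\sigma:=\sqrt n/\varepsilon .$$
The shuffle model lies between the two. Users trust only a device that permutes a batch of messages before delivering them. For stochastic bandits, one such device already makes the price of privacy additive (Tenenbaum et al., 2021). We ask whether this remains true for *adversarial* gains, and what the optimal price is.

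The obstacle is that an adversary can exploit stale feedback. Batches of length $b$ cost $\sqrt{Tb}$ in staleness and $\sigma\sqrt{T/b}$ in noise. The best choice of $b$ gives $\sqrt{\sigma T}$, which is still a multiplicative penalty.

A related use of batching appears in RW-AdaBatch, a locally private algorithm of Jacobsen and Fawaz (2025). It lets privacy noise accumulate as a random walk, and it postpones updates for as long as the perturbed leader is unlikely to change. Most users then land in a large batch at almost no cost in regret. Jacobsen and Fawaz use these batches to strengthen the privacy of the outputs, while every user still adds full local noise. We use large batches to reduce the noise itself.

**Contribution 1: Batching without Staleness.** A leader perturbed at scale $W$ can be overturned within $w$ rounds with probability about $w/W$. Batches as short as $w$ should therefore be needed only a $w/W$ fraction of the time. RW-AdaBatch finds these occasions by inspecting the leader's margin. With a shuffler, each inspection adds noise to that margin. RW-Zoom instead schedules short batches *in advance*, at roughly these frequencies, and reweights its response to them. Its expected action then follows that of a learner with no delay. Theorem 1 gives regret $\sqrt{T\ln n/2}+\tilde O((\sigma^2T)^{1/3})$, and a corresponding bound for bandits.

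**Contribution 2: Limits of a Single Shuffler.** Theorem 2 shows that the additive term for experts is optimal in $n$, $T$ and $\varepsilon$, up to logarithms. It allows arbitrary messages and adaptively chosen batches. Theorem 3 shows that the minimax regret rises to $\tilde\Theta(\sqrt{\sigma T})$ against adaptive adversaries.

## 2 Background and Related Work

### 2.1 Related Work

The shuffle model was formalized by Cheu et al. (2019) and Erlingsson et al. (2019). Its sequential version has been studied for multi-armed bandits (Tenenbaum et al., 2021) and for contextual bandits (Chowdhury and Zhou, 2022; Sarmasarkar, 2026). These works assume stochastic rewards. We know of no earlier analysis of adversarial gains in this model.

The closest work in the model is by Tenenbaum et al. (2023). They show that continual counting with one shuffler has error $\tilde\Theta(T^{1/3})$ for fixed privacy parameters. Our lower bound rests on a similar tension between long and short batches, but their result does not imply either of our bounds. A low-regret learner need not estimate running sums, and feeding their counter to an experts algorithm incurs the staleness cost described above.

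In the central model, the standard bounds are those of Agarwal and Singh (2017) and Asi et al. (2024), and Li and Ye (2026) study small losses. For adversarial bandits, Asi, Raman and Talwar (2025) obtain $\tilde O(\sqrt{nT/\varepsilon})$ with fixed batches, a method that a shuffler can also implement.

We borrow several techniques. Occasional fine-grained play in random blocks appears in the distributed algorithm of Kanade et al. (2012). Our reweighting is a randomized multilevel estimator (Rhee and Glynn, 2015), adapted to handle scales at which noise exceeds signal. We use the Poisson summation protocol of Ghazi et al. (2020) and, for bandits, the log-barrier (Foster et al., 2016).

The lower bounds use a Hellinger version of the hybrid argument of Cheu and Ullman (2021), together with the information contraction of Duchi et al. (2013). They also use familiar arguments about batched learning (Esfandiari et al., 2021). Qiao and Wu (2026) show that the Euclidean norm of the batch lengths governs regret when batches are imposed on the learner. The same norm is central to our lower bounds.

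### 2.2 Preliminaries

**Table 1.** Regret bounds, omitting logarithms and the trivial cap of $T$. The adversary is oblivious unless stated otherwise.

| Result | Trust model | Feedback | Regret |
|---|---|---|---|
| Agarwal and Singh (2017) | central | full | $\sqrt T+\sigma$ |
| Asi et al. (2024) | central | full | $\sqrt T+(T/\varepsilon^2)^{1/3}$ |
| Jacobsen and Fawaz (2025) | local | full | $\sigma\sqrt T$ |
| Fixed batches | shuffle | full | $\sqrt{\sigma T}$ |
| **Theorems 1 and 2** | shuffle | full | $\sqrt T+(\sigma^2T)^{1/3}$, **tight** |
| **Theorem 3** (adaptive) | shuffle | full | $\sqrt{\sigma T}$, **tight** |
| Asi, Raman and Talwar (2025) | central | bandit | $\sqrt{nT/\varepsilon}$ |
| **Theorem 1** | shuffle | bandit | $\sqrt{nT}+n(T/\varepsilon^2)^{1/3}$ |

Throughout, $n,T\ge2$, $0<\varepsilon\le1$, $0<\delta\le1/2$ and $L=\ln(nT/\delta)$. Tildes hide powers of $L$. User $t$ holds $g_t\in[0,1]^n$, and the learner plays a probability vector $x_t$. With $G=\sum_t g_t$, the regret is
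$$\mathbb E\Big[\max_i G_i-\sum_t\langle x_t,g_t\rangle\Big].$$
An *oblivious* adversary fixes all gains in advance. An *adaptive* adversary may use everything the learner has announced, received or played so far.

In a *sequential shuffle protocol*, the learner divides the rounds into consecutive batches. When a batch opens, the learner announces its length and a randomizer for each of its users. These choices may depend on earlier batches. Each user applies her randomizer to her gain vector, with private coins, and produces any number of messages. When the batch closes, the learner receives the multiset of its messages. Actions depend only on closed batches and the learner's own coins.

Under *bandit feedback*, the learner pulls one arm in each round, and the user's randomizer reads only that arm's gain. No information arrives during a batch, so its arms can be drawn when it opens. Bandit protocols are thus a special case of the model.

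A randomized map $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal M(g)\in E]\le e^\varepsilon\mathbb P[\mathcal M(g')\in E]+\delta$ for all events $E$ and all inputs $g,g'$ that differ in one user. We call a protocol *private* if, for every possible batch and every set containing at least half of its users, the multiset of messages from that set is $(\varepsilon,\delta)$-DP. This is robust shuffle privacy (Balcer et al., 2021), which preserves the guarantee when other users drop out or collude with the learner. Each user joins only one batch, so the learner's entire view is also $(\varepsilon,\delta)$-DP.

## 3 Prediction with Expert Advice Under Shuffle DP

Our algorithm accesses data only through noisy batch sums. Each user forms an *input* $u_t\in\{0,1\}^n$. In a batch of length $\ell$, she sends $u_{t,j}+\mathrm{Poi}(\lambda/\ell)$ copies of each symbol $j\in[n]$. The learner counts each symbol and subtracts an independent $\mathrm{Poi}(\lambda)$ variable. We call the resulting vector the *report*. Its error is symmetric, and the law of the error does not depend on the inputs or on $\ell$.

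### 3.1 Batching without Staleness: RW-Zoom

RW-Zoom keeps a noisy cumulative gain vector $V$ and works in blocks of $b$ rounds. At the start of a block it sets
$$p=\nabla\Phi(V),\qquad P(v)=\nabla\Phi(V+Dv),$$
with the potential $\Phi$ and matrix $D$ given below. Thus $P(v)$ is the action it would take after learning that the block's inputs so far sum to $v$. The last two rows of the table are used in the analysis.

| | Full information | Bandit feedback |
|---|---|---|
| $\Phi(V)$ | $\frac1\eta\ln\sum_j e^{\eta V_j}$ | $\max_x\{\langle x,V\rangle+\frac1\eta\sum_j\ln x_j\}$ over the simplex |
| $D$ | identity | $\mathrm{diag}(1/p_j)$ |
| Norm $\lVert\cdot\rVert$ | $\ell_\infty$ | $\ell_2$ |
| $(\theta,\kappa,\Lambda)$ | $(1,\ 1/8,\ \ln n)$ | $(1/2,\ 2,\ n\ln T)$ |

> **Algorithm 1: RW-Zoom**
>
> **Require:** rate $\eta$, block length $b=2^h$, and noise bound $m\le b/2$, a power of two.
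>
> Set $V=0$ and $\rho=\frac{\log_2m}{h}\cdot\frac mb$. In each block, number the rounds $0,\dots,b-1$ and do the following.
>
> 1. Draw a level $J$ uniformly from $\{0,\dots,h-1\}$. Set $w=\max\{2^{J+1},m\}$, and draw $A$ uniformly from $\{0,w,\dots,b-w\}$.
> 2. Use as batches the *prefix* $[0,A)$, the *pieces* of length $2^J$ that tile the *window* $[A,A+w)$, and the *suffix* $[A+w,b)$. An empty batch has report zero. Group the pieces into consecutive pairs.
> 3. During the second piece of each pair, play
> $$x=p+\frac{hb}{w}\big(P(\hat S+\hat Y)-P(\hat S)\big),$$
> where $\hat S$ is the report of the prefix and $\hat Y$ is the report of the pair's first piece. Play $p$ in all other rounds, and also if $x\ge p/2$ fails in some coordinate.
> 4. If $2^J\ge m$, add up all reports of the block. Otherwise add up only the prefix and suffix reports. Divide by $1-\rho$ to obtain $\hat U$, and set $V\leftarrow V+D\hat U$.

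With full information, the user draws $u_{t,j}\sim\mathrm{Bernoulli}(g_{t,j})$ for each $j$. With bandit feedback, the learner tosses a fair coin in each round:

- On heads it pulls $j\sim p$, and the input is a $\mathrm{Bernoulli}(g_{t,j})$ multiple of the basis vector $e_j$.
- On tails it pulls an arm from the distribution $2x_t-p$, and the input is zero.

The pulled arm therefore has law $x_t$. In both settings, conditionally on earlier blocks, the inputs of a block are independent of one another, of $(J,A)$ and of the report errors. They satisfy
$$\|u_t\|\le1,\qquad \mathbb E[Du_t]=\theta g_t. \tag{1}$$

The noise bound $m$ enters the schedule for two reasons. The report of a piece shorter than $m$ may be mostly noise, so it cannot be given a large weight. Step 1 keeps the weight small by sampling many such pieces at once. Adding all their reports to $V$ would add too much noise, so Step 4 discards them and loses only $m$ inputs.

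#### 3.1.1 Utility Analysis

**Theorem 1.** *With the parameters of Appendix A.1, RW-Zoom is private. Against every oblivious adversary, its regret with full information is at most*
$$\sqrt{\tfrac12T\ln n}+O\big((nT/\varepsilon^2)^{1/3}L^{7/3}\big).$$
*With bandit feedback, its regret is $O\big(\sqrt{nT\ln T}+n(T/\varepsilon^2)^{1/3}L^{7/3}\big)$.*

For experts, privacy is thus asymptotically free once $T$ exceeds $n^2/\varepsilon^4$ by a sufficient polylogarithmic factor. The proof uses two lemmas, and all omitted proofs are in the appendix. The first lemma quantifies the stability of the leader. We write $\partial_u$ for a directional derivative.

**Lemma 1 (Stability).** *If $\|v\|\le1/(4\eta)$, then for all $u,u'$ and $j$,*
$$|\partial_uP_j(v)|\le4\eta\|u\|p_j,\qquad \|\partial_u\partial_{u'}P(v)\|_1\le16\eta^2\|u\|\|u'\|,\qquad \langle\partial_uP(v),Du\rangle\le4\eta\|u\|^2.$$
*With full information and $u\in[0,1]^n$, the last quantity is at most $\eta/4$.*

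The second lemma says that RW-Zoom plays, on average, almost as if it saw each input immediately.

**Lemma 2 (Simulation).** *Fix $V$ and the inputs $u_0,\dots,u_{b-1}$ of a block, and let $S(\tau)=\sum_{s<\tau}u_s$. Suppose that $\eta hb\le1/24$. Suppose also that, given $(J,A)$, each report error has mean zero and norm at most $m$. Then*

1. *$\|\mathbb Ex_\tau-P(S(\tau))\|_1\le48h\eta^2m^2$ for every round $\tau$ of the block;*
2. *$\mathbb E\hat U=S(b)$ and $\|\hat U-S(b)\|\le10m$.*

The bias in part 1 is quadratic in $\eta m$, and it depends on the block length only through $h$. By part 2, the errors in $V$ form a centered random walk with only $T/b=\tilde O(\eta T)$ steps. Each effect costs $\tilde O(\eta^2m^2T)$ regret. Balancing this against $\Lambda/\eta$, with $m=\tilde O(\sigma)$, gives the cube root in Theorem 1.

#### 3.1.2 Privacy Analysis

Given the learner's announcement, a user's data affects at most $r$ specified coordinates of her input. Here $r=n$ with full information and $r=1$ with bandit feedback.

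**Lemma 3.** *Let $\lambda=192\,r\ln(2/\delta)\ln(2r/\delta)/\varepsilon^2$. Then the summation protocol is private for every batch length. Moreover, there is $m_0=O(\sqrt r\,L^{3/2}/\varepsilon)$ such that each coordinate of each report error exceeds $m_0$ in absolute value with probability at most $1/(nT^2)$.*

### 3.2 Limits of a Single Shuffler

In this subsection we assume $\delta\le\varepsilon^2/(256nT)$.

**Theorem 2.** *Every private protocol has worst-case regret*
$$\Omega\Big(\min\Big\{T,\ \sqrt{T\ln n}+\Big(\frac{nT}{\varepsilon^2\ln T}\Big)^{1/3}\Big\}\Big)$$
*against oblivious adversaries.*

**Theorem 3.** *Against adaptive adversaries, every private protocol has worst-case regret $\Omega(\min\{T,\sqrt{\sigma T}\})$. With full information, fixed batches achieve $\tilde O(\sqrt{\sigma T})$.*

Both lower bounds examine the protocol on data in which no expert is better than another. We use two *null environments*:

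- In the *oblivious null*, all gain vectors are independent and uniform on $\{0,1\}^n$.
- In the *adaptive null*, even rounds are as above. All odd rounds of a batch have the gain vector $(c,1-c,\dots,1-c)$, where $c$ is a fresh fair bit for that batch.

Let $s_k$ be the number of even rounds in batch $k$, and let $Q=\sum_ks_k^2$. Let $R$ be the protocol's worst-case regret against the corresponding class of adversaries. A protocol needs large $Q$ to notice a faint, persistent advantage. It needs small $Q$ to react to a brief, strong one.

**Lemma 4 (Faint advantages).** *If $\mathbb P[Q>Q_0]\le1/10$ under either null, then*
$$R\ge\frac T{30}\min\Big\{1,\frac{\sigma}{256\sqrt{Q_0}}\Big\}.$$

**Lemma 5 (Brief advantages).** *Under the oblivious null, $\mathbb EQ\le8RT\ln(eT)$.*

Theorem 2 follows by taking $Q_0=80RT\ln(eT)$. Lemma 5 and Markov's inequality verify the hypothesis of Lemma 4. Hence either $R\ge T/30$ or $R^3=\Omega(\sigma^2T/\ln T)$. The remaining term is the classical non-private lower bound $\Omega(\min\{T,\sqrt{T\ln n}\})$ (see Cesa-Bianchi and Lugosi, 2006). For Theorem 3, a martingale argument replaces Lemma 5 and allows $Q_0=O(R^2)$.

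**Conclusion.** One shuffler makes the cost of privacy additive for experts and bandits against oblivious adversaries. For experts that cost is $\tilde\Theta((nT/\varepsilon^2)^{1/3})$, so it grows polynomially with the horizon, unlike the cost with a trusted curator. Against adaptive adversaries the cost remains multiplicative, and fixed batches are optimal up to logarithms.

## References

- Agarwal and Singh (2017). The price of differential privacy for online learning. ICML.
- Asi, Koren, Liu and Talwar (2024). Private online learning via lazy algorithms. NeurIPS.
- Asi, Raman and Talwar (2025). Faster rates for private adversarial bandits. ICML.
- Balcer, Cheu, Joseph and Mao (2021). Connecting robust shuffle privacy and pan-privacy. SODA.
- Burkholder (1973). Distribution function inequalities for martingales. Annals of Probability.
- Cesa-Bianchi and Lugosi (2006). *Prediction, Learning, and Games.*
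- Cheu, Smith, Ullman, Zeber and Zhilyaev (2019). Distributed differential privacy via shuffling. EUROCRYPT.
- Cheu and Ullman (2021). The limits of pan privacy and shuffle privacy for learning and estimation. STOC.
- Chowdhury and Zhou (2022). Shuffle private linear contextual bandits. ICML.
- Duchi, Jordan and Wainwright (2013). Local privacy and statistical minimax rates. FOCS.
- Dwork and Roth (2014). *The Algorithmic Foundations of Differential Privacy.*
- Erlingsson, Feldman, Mironov, Raghunathan, Talwar and Thakurta (2019). Amplification by shuffling. SODA.
- Esfandiari, Karbasi, Mehrabian and Mirrokni (2021). Regret bounds for batched bandits. AAAI.
- Foster, Li, Lykouris, Sridharan and Tardos (2016). Learning in games: Robustness of fast convergence. NeurIPS.
- Ghazi, Kumar, Manurangsi and Pagh (2020). Private counting from anonymous messages. ICML.
- Jacobsen and Fawaz (2025). Prediction with expert advice under local differential privacy. arXiv:2512.06971.
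- Kanade, Liu and Radunović (2012). Distributed non-stochastic experts. NeurIPS.
- Li and Ye (2026). Private online prediction from experts with small losses. arXiv:2610.29575.
- Qiao and Wu (2026). Adversarially batched online learning. arXiv:2611.17500.
- Rhee and Glynn (2015). Unbiased estimation with square root convergence for SDE models. Operations Research.
- Sarmasarkar (2026). Shuffle and joint differential privacy for generalized linear contextual bandits. arXiv:2602.00417.
- Tenenbaum, Kaplan, Mansour and Stemmer (2021). Differentially private multi-armed bandits in the shuffle model. NeurIPS.
- Tenenbaum, Kaplan, Mansour and Stemmer (2023). Concurrent shuffle differential privacy under continual observation. ICML.

## A Appendix

### A.1 Parameter Choice

Take $\lambda$ and $m_0$ from Lemma 3. Let $m$ be $m_0$ with full information, or $\sqrt n\,m_0$ with bandit feedback, rounded up to a power of two. In both cases $m=O(\sigma L^{3/2})$. Define
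$$H=\log_2T+5,\qquad \Gamma=(H^2\Lambda^2m^2T)^{1/3}.$$
If $T<Hm\Lambda$, then $T<\Gamma$, and the learner may ignore the data and play any fixed action. Otherwise set
$$\eta=\min\Big\{\sqrt{\frac{\Lambda}{\kappa T}},\ \frac1{96}\Big(\frac{\Lambda}{H^2m^2T}\Big)^{1/3}\Big\},$$
and let $b$ be the power of two in $\big(\frac1{48\eta H},\frac1{24\eta H}\big]$.

Since $T\ge Hm\Lambda$, we have $1/\eta\ge96Hm$, and so $b\ge2m$. Since also $H\ge6$ and $\Lambda\ge\ln2$,
$$b\le\max\Big\{\frac{\sqrt{\kappa T/\Lambda}}{24H},\ \frac{4T}{H\Lambda}\Big\}\le T.$$
Therefore $h\le H$ and $\eta hb\le1/24$. The last block is cut off at round $T$. When applying Lemma 2 to that block, we pad it with zero inputs.

### A.2 Limitations and Future Work

Our guarantees hold in expectation, and we have not optimized logarithmic factors or the number of messages. For bandits, Theorems 1 and 2 agree in their dependence on $T$ and $\varepsilon$ up to logarithms, but their additive terms differ by a factor of $n^{2/3}$. The dependence on $n$ in the lower bounds uses robustness (see the remark in A.7). We do not determine the minimax regret with several concurrent shufflers.

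### A.3 Proof of Lemma 1

Write $\partial_uP_j=P_jz_j$. With full information, $z_j=\eta(u_j-\langle P,u\rangle)$, so $|z_j|\le2\eta\|u\|$.

With bandit feedback, the optimality conditions give $1/P_j=\nu-\eta(V_j+v_j/p_j)$, where $\nu$ is the normalizing scalar. Let $c_j=\eta u_j/p_j$. Differentiating and using $\sum_jP_j=1$ gives
$$z_j=P_j(c_j-\bar c),\qquad \bar c=\frac{\sum_jP_j^2c_j}{\sum_jP_j^2}.$$
Thus $z$ is the orthogonal projection of $(P_jc_j)_j$ onto $P^\perp$. In particular, $\|z\|_2\le2\eta\|u\|$ wherever $P\le2p$.

In either setting, follow the segment from $0$ to $v$. For as long as $P\le2p$, the bound on $z$ gives $|\ln(P_j/p_j)|\le2\eta\|v\|\le1/2<\ln2$. By continuity, $P\le2p$ on the whole segment. So $|z_j|\le2\eta\|u\|$ at $v$, and the first inequality follows.

Let $z'$ be the corresponding vector for $u'$. Differentiating again, $\partial_{u'}\partial_uP_j$ equals $P_jz_jz'_j-\gamma P_j$ with full information and $2P_jz_jz_j'-\gamma P_j^2$ with bandit feedback, where $\gamma$ does not depend on $j$. These derivatives sum to zero over $j$. Hence the terms containing $\gamma$ have $\ell_1$ norm at most that of the other terms. The total is at most
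$$4\sum_jP_j|z_jz_j'|\le16\eta^2\|u\|\|u'\|.$$

Finally, $\langle\partial_uP,Du\rangle$ equals $\eta\operatorname{Var}_{j\sim P}(u_j)$ with full information and $\|z\|_2^2/\eta$ with bandit feedback. This gives the remaining claims. ∎

### A.4 Proof of Lemma 2

Every argument of $P$ below has norm at most $b+2m\le2b\le1/(4\eta)$, so Lemma 1 applies. Since $\|\hat Y\|\le2^J+m\le2w$, the correction in Step 3 satisfies
$$\frac{hb}w\,\big|P_i(\hat S+\hat Y)-P_i(\hat S)\big|\le8\eta hb\,p_i\le p_i/2.$$
Its coordinates sum to zero. Thus $x$ is a probability vector, and the safeguard in Step 3 is never used.

**Part 1.** Let $\tau_j=2^j\lfloor\tau/2^j\rfloor$, so that $\tau_0=\tau$ and $\tau_h=0$. Then
$$P(S(\tau))=p+\sum_{j=0}^{h-1}\big[P(S(\tau_j))-P(S(\tau_{j+1}))\big]. \tag{2}$$
If bit $j$ of $\tau$ is zero, the $j$th term vanishes, and level $j$ never produces a correction at $\tau$.

Suppose that bit $j$ is one, and let $w_j=\max\{2^{j+1},m\}$. Level $j$ produces a correction at $\tau$ exactly when $J=j$ and $A=A_j:=w_j\lfloor\tau/w_j\rfloor$. This event has probability $w_j/(hb)$, which cancels the weight in Step 3. On this event, the first piece of the pair is $[\tau_{j+1},\tau_j)$, with true sum $Y=S(\tau_j)-S(\tau_{j+1})$. So level $j$ contributes
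$$\mathbb E\big[P(S(A_j)+Y+Z+Z')-P(S(A_j)+Z)\big]$$
to $\mathbb Ex_\tau-p$, where $Z$ and $Z'$ are the two report errors.

The errors are centered. By Taylor's theorem and Lemma 1, deleting them changes this expression by at most $8\eta^2((2m)^2+m^2)=40\eta^2m^2$ in $\ell_1$.

It remains to replace $A_j$ by $\tau_{j+1}$. They are equal if $2^{j+1}\ge m$. Otherwise $\|S(\tau_{j+1})-S(A_j)\|\le m$ and $\|Y\|\le m/2$, so the bound on mixed derivatives shows that the replacement costs at most $8\eta^2m^2$. What remains is the $j$th term of (2). Summing over the $h$ levels proves part 1.

**Part 2.** Exactly $\log_2m$ levels satisfy $2^J<m$, and each of them has $w=m$. Every round is therefore discarded with the same probability $\rho\le m/b\le1/2$, so $\hat U$ is unbiased. Moreover,
$$(1-\rho)(\hat U-S(b))=\rho S(b)-(\text{sum of discarded inputs})+(\text{sum of retained errors}).$$
The first term has norm at most $m$. Either nothing is discarded and at most four reports are retained, or $m$ inputs are discarded and at most two reports are retained. In both cases the right side has norm at most $5m$. ∎

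### A.5 Proof of Lemma 3

Any set containing half of a batch adds Poisson noise of mean at least $\mu=\lambda/2$ to each count. Additional noise is post-processing, so we may assume the mean is exactly $\mu$. By averaging over the rounding, it suffices to compare fixed binary inputs.

Set $\varepsilon_0=\varepsilon/\sqrt{8r\ln(2/\delta)}$, so that $\mu=12\ln(2r/\delta)/\varepsilon_0^2$. For $N\sim\mathrm{Poi}(\mu)$ we have $\mathbb P[N=k]/\mathbb P[N+1=k]=\mu/k$. The privacy loss of one count therefore exceeds $\varepsilon_0$ only if $N<\mu e^{-\varepsilon_0}$ in one direction, or $N+1>\mu e^{\varepsilon_0}$ in the other. Each event requires a one-sided deviation of at least $\mu\varepsilon_0/2$. By the Chernoff bound, each has probability at most $e^{-\mu\varepsilon_0^2/12}=\delta/(2r)$.

Each affected count is thus $(\varepsilon_0,\delta/(2r))$-DP. By advanced composition (Dwork and Roth, 2014, Theorem 3.20), the $r$ counts together are $(\varepsilon',\delta)$-DP with
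$$\varepsilon'=\sqrt{2r\ln(2/\delta)}\,\varepsilon_0+r\varepsilon_0(e^{\varepsilon_0}-1)\le\varepsilon.$$

For accuracy, apply $\mathbb P[|\mathrm{Poi}(\lambda)-\lambda|>y]\le2e^{-y^2/(2(\lambda+y))}$ to both Poisson variables in an error coordinate. With $L'=\ln(4nT^2)$, this shows that $m_0=4\sqrt{\lambda L'}+8L'$ suffices. ∎

### A.6 Proof of Theorem 1

Privacy is Lemma 3. For the regret analysis, replace each error coordinate exceeding $m_0$ in absolute value by zero. There are at most $T$ batches, so this changes the execution with probability at most $1/T$ and the regret by at most one. The modified errors are symmetric and have norm at most $m$, as Lemma 2 requires.

If round $t$ has position $\tau$ in its block, define the ideal action $q_t=P(S(\tau))$. We track the function $F(v)=\Phi(V+Dv)$ along the points $S(0),\dots,S(b),\hat U$. All have norm at most $b+10m\le6b\le1/(4\eta)$. By Lemma 1,
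$$F(S(\tau+1))-F(S(\tau))\le\langle q_t,Du_t\rangle+\kappa\eta .$$
By (1) and the conditional independence of the inputs, $\mathbb E\langle q_t,Du_t\rangle=\theta\,\mathbb E\langle q_t,g_t\rangle$.

At the end of a block, condition on $V$ and the block's inputs. Part 2 of Lemma 2 shows that the linear Taylor term has mean zero, so
$$\mathbb E\big[F(\hat U)-F(S(b))\big]\le2\eta(10m)^2.$$

Let $V^*$ be the value of $V+DS(\cdot)$ after the input of round $T$. At most $T/b$ block updates precede it. By (1) and the unbiasedness of $\hat U$, we have $\mathbb EV^*=\theta G$. Summing the two displays and applying Jensen's inequality gives
$$\Phi(\theta G)-\Phi(0)\le\mathbb E\Phi(V^*)-\Phi(0)\le\theta\sum_t\mathbb E\langle q_t,g_t\rangle+\kappa\eta T+200\eta m^2T/b .$$

The left side is at least $\theta\max_iG_i-1-\Lambda/\eta$. With full information this is immediate. With bandit feedback, evaluate the maximum defining $\Phi(\theta G)$ at $(1-1/T)e_i+\mathbf 1/(nT)$, where $i$ is the best arm.

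By part 1 of Lemma 2, replacing $q_t$ by $x_t$ costs at most $48H\eta^2m^2$ per round. Since $1/b<48\eta H$, we obtain
$$\theta\cdot\mathrm{Regret}\le\frac\Lambda\eta+\kappa\eta T+10^4H\eta^2m^2T+2\le2\sqrt{\kappa\Lambda T}+97\Gamma+2 .$$
Substituting $(\theta,\kappa,\Lambda)$ and $m=O(\sigma L^{3/2})$ proves both bounds. ∎

### A.7 Proof of Lemma 4

Since $Q\le T^2$, we may assume $Q_0\le T^2$. Let $a=\min\{1,\sigma/(256\sqrt{Q_0})\}$. Then $a\ge1/(256T)$, and so $\delta\le a/\sigma^2$.

Let $U$ be the uniform law on $\{0,1\}^n$, and let $\chi_i(g)=2g_i-1$. Let $U_i$ have density $1+a\chi_i$ with respect to $U$. *Environment $i$* agrees with the null, except that gains in even rounds are drawn from $U_i$.

We use the Hellinger distance $d(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$. It is a metric, it does not increase under post-processing, and it is at least the total variation distance.

**Step 1: one user.** We claim that every $(\varepsilon,\delta)$-DP channel $\mathcal C$ acting on one gain vector satisfies
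$$\frac1n\sum_id(\mathcal CU_i,\mathcal CU)^2\le16a^2/\sigma^2. \tag{3}$$
Let $f_g$ be the density of $\mathcal C(g)$ with respect to $\mathcal CU$, and let $\bar f_g$ be $f_g$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. Averaging the privacy inequalities over the second input shows that they hold in both directions between $\mathcal C(g)$ and $\mathcal CU$. Hence $\|f_g-\bar f_g\|_{L^1(\mathcal CU)}\le2\delta$.

The density of $\mathcal CU_i$ is $1+a(\alpha_i+\beta_i)$, where
$$\alpha_i=\mathbb E_{g\sim U}[\chi_i(g)(\bar f_g-1)],\qquad\beta_i=\mathbb E_{g\sim U}[\chi_i(g)(f_g-\bar f_g)].$$
The $\chi_i$ are orthonormal, so Bessel's inequality gives $\sum_i\alpha_i^2\le(e^\varepsilon-1)^2\le3\varepsilon^2$ pointwise. Also $\|\beta_i\|_{L^1}\le2\delta$. For $y+y'\ge-1$,
$$\big(\sqrt{1+y+y'}-1\big)^2\le\min\{(y+y')^2,|y+y'|\}\le4y^2+2|y'|.$$
The left side of (3) is therefore at most $12a^2\varepsilon^2/n+4a\delta\le16a^2/\sigma^2$.

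**Step 2: one batch.** Fix the learner's coins and the outputs of the batches before batch $k$. Let $d_k(i)$ be the Hellinger distance between the laws of that batch's output in environment $i$ and in the null.

Change the even users of the batch from $U$ to $U_i$ one at a time. When user $t$ is changed, consider the messages of user $t$ together with those of all the odd users. These users form at least half of the batch. After averaging over the odd users' data, their multiset is an $(\varepsilon,\delta)$-DP channel $\mathcal C_t$ applied to $g_t$. This channel *does not depend on $i$*. The messages of the other even users are independent of it, so adding them is post-processing.

By the triangle inequality, $d_k(i)\le\sum_td(\mathcal C_tU_i,\mathcal C_tU)$, where the sum has $s_k$ terms. Cauchy–Schwarz and (3) give $\frac1n\sum_id_k(i)^2\le16a^2s_k^2/\sigma^2$. Writing $\mathcal I_i=\sum_kd_k(i)^2$, we conclude that along every transcript
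$$\frac1n\sum_i\mathcal I_i\le16a^2Q/\sigma^2. \tag{4}$$

**Step 3: the transcript.** Let $\mathbb P_0$ and $\mathbb P_i$ be the laws of the learner's coins and all batch outputs under the null and environment $i$. We claim that for $0<\gamma<1$,
$$\mathrm{TV}(\mathbb P_i,\mathbb P_0)\le2\sqrt\gamma+\mathbb P_0[\mathcal I_i>\gamma]. \tag{5}$$
Define a law $\mathbb P'$ that generates batch $k$ as in environment $i$ if $\sum_{l\le k}d_l(i)^2\le\gamma$, and as in the null otherwise. This condition is determined before batch $k$ is generated.

Two laws at distance $d$ have affinity $\int\sqrt{\mu\mu'}=1-d^2/2$. For any remaining budget $y\in[d^2,\gamma]$, we have $(1-d^2/2)(1-(y-d^2)/2)\ge1-y/2$. Backward induction over the batches therefore shows that $\mathbb P'$ and $\mathbb P_0$ have affinity at least $1-\gamma/2$. Thus $\mathrm{TV}(\mathbb P',\mathbb P_0)\le\sqrt\gamma$.

The laws $\mathbb P'$ and $\mathbb P_i$ agree on $\{\mathcal I_i\le\gamma\}$, so
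$$\mathrm{TV}(\mathbb P_i,\mathbb P')\le\mathbb P'[\mathcal I_i>\gamma]\le\mathbb P_0[\mathcal I_i>\gamma]+\sqrt\gamma.$$
This proves (5). Now take $\gamma=1/400$, and apply (4) and Markov's inequality on the event $\{Q\le Q_0\}$:
$$\frac1n\sum_i\mathrm{TV}(\mathbb P_i,\mathbb P_0)\le\frac1{10}+\frac1{10}+\frac{6400a^2Q_0}{\sigma^2}\le\frac3{10}.$$

**Step 4: regret.** Let $\phi_i\in[0,1]$ be the average of $x_{t,i}$ over even rounds. Since $\sum_i\phi_i=1$,
$$\frac1n\sum_i\mathbb E_i\phi_i\le\frac1n+\frac3{10}\le\frac45.$$
Conditionally on the closed batches, every gain in environment $i$ has mean $1/2$, except that expert $i$ has mean $(1+a)/2$ in even rounds. The regret in environment $i$ is therefore at least $\frac a2\lfloor T/2\rfloor(1-\mathbb E_i\phi_i)$. For some $i$, this is at least $aT/30$. ∎

**Remark.** Suppose we only require the output of each whole batch to be DP. In Step 2, take $\mathcal C_t$ to be the map from $g_t$ to that output. It may now depend on $i$, but $\alpha_i^2\le3\varepsilon^2$ still holds. The lower bounds of Theorems 2 and 3 then hold with $1/\varepsilon$ in place of $\sigma$. So their dependence on $T$ and $\varepsilon$ does not require robustness.

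### A.8 Proof of Lemma 5

Fix an interval $I$ of rounds, and let $B_I$ be the event that $I$ lies within one batch. Modify the oblivious null by setting the gain of expert $i$ to one throughout $I$.

The event $B_I$ is determined by the learner's coins and the batches that close before $I$ starts. On $B_I$, so are all actions during $I$. The modification does not affect the law of these coins and batches. The regret on the modified instance is therefore at least
$$\tfrac12\sum_{t\in I}\mathbb E_0\big[\mathbf 1_{B_I}(1-x_{t,i})\big].$$
Averaging over $i$ gives $\mathbb P_0[B_I]\le4R/|I|$.

A batch of length $\ell$ contains $\ell(\ell+1)/2$ intervals, so $Q\le2\sum_I\mathbf 1_{B_I}$. There are at most $T$ intervals of each length. Hence
$$\mathbb E_0Q\le2\sum_{\ell=1}^T\frac{4RT}{\ell}\le8RT\ln(eT).\qquad∎$$

### A.9 Proof of Theorem 3

**Lower bound.** Under the adaptive null, the learner and every expert earn $T/2$ in expectation. Thus $R\ge\frac12\mathbb E|G_1-G_2|$.

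Let $o_k$ be the number of odd rounds in batch $k$. The odd rounds contribute a martingale $M=\sum_k\pm o_k$ to $G_1-G_2$, with conditionally fair signs. The even rounds contribute a sum of independent centered terms in $[-1,1]$. Therefore $\mathbb E|M|\le2R+\sqrt T$.

Burkholder's weak-type inequality (Burkholder, 1973) states that a finite martingale with increments $\xi_k$ and final value $M$ satisfies
$$\mathbb P\Big[\big(\textstyle\sum_k\xi_k^2\big)^{1/2}>y\Big]\le3\,\mathbb E|M|/y.$$
So with probability at least $9/10$, we have $\sum_ko_k^2\le900(2R+\sqrt T)^2$. Since $s_k\le o_k+1$, we also have $Q\le2\sum_ko_k^2+2T$. The non-private lower bound gives $R=\Omega(\sqrt T)$, so Lemma 4 applies with $Q_0=O(R^2)$. It yields $R=\Omega(\min\{T,\sigma T/R\})$, which is the claim.

**Upper bound.** Take $m$ as in A.1 for full information. The bound is trivial if $m\ge T$. Otherwise use $N\le2T/m$ batches of length at most $m$, run exponential weights on their reports, and keep the action fixed within each batch. Truncate the errors as in A.6, at a cost of $O(1)$ regret.

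The reports lie in $[-m,2m]^n$, so the regret measured on the reports is $O(m\sqrt{N\ln n})$ on every execution. The differences between reports and true batch gains, including rounding, are martingale differences bounded by $2m$ in each coordinate. Each action is chosen before its batch, so these differences contribute zero to the learner's expected reward. By the Azuma–Hoeffding bound, they change the best expert's total by $O(m\sqrt{N\ln n})$ in expectation. The regret is therefore $O(\sqrt{mT\ln n})=\tilde O(\sqrt{\sigma T})$. ∎
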